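# Selective Attention and Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where does learning lead when an agent records a variable only while he believes it matters? Schwartzstein showed that such an agent eventually either records the variable in every period and learns the truth, or stops recording it and suffers permanent omitted variable bias. I give a short, self-contained proof under the original assumptions. Sorting the observations by whether the variable was recorded gives two i.i.d. samples, and one inequality then controls the posterior however the samples are interleaved. With random attention, the same inequality gives almost sure convergence of forecasts and the exponent of learning.

## 1. Introduction

A baker wants to predict whether a loaf will rise. He always notes the brand of flour, but he notes the temperature of the kitchen only when he suspects that it matters. His beliefs determine his records, and his records determine his beliefs. Where does this process end?

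Schwartzstein (2014) gives the answer.¹ With probability one the agent settles, either on recording the second variable or on ignoring it. His prior and his cost of attention govern which happens. In the first case he learns the true model. In the second his forecasts average over the ignored variable, and he becomes certain that the variable he does record is important. These statements, Propositions 1–4 below, are the main theorem.

The baker's problem shows why there is a short proof. Suppose that loaves rise exactly when the kitchen is warm, and that it is warm on three quarters of the days when he uses brand A and on one quarter of the days when he uses brand B. The success rates behind his records are:

| | Warm | Cold | Not recorded |
|---|---|---|---|
| Brand A | 1 | 0 | 3/4 |
| Brand B | 1 | 0 | 1/4 |

He treats "not recorded" as a third temperature, so he is simply a Bayesian estimating this table. One i.i.d. sample bears on the first two columns and another bears on the third. Attention decides only how far he has read into each sample. His richest model treats the columns as independent, and it fits the second sample as well as any of his models, up to a bounded factor. Unrecorded days therefore cannot offset the evidence from recorded days by more than a bounded factor, however many of them there are.

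Section 2 describes the model, Section 3 states the main theorem, and Section 4 derives the resulting biases. Section 5 treats random attention, where the argument strengthens one of the original results and corrects the statement of another. Appendix A proves three lemmas, and Appendix B deduces everything else from them.

The only earlier proof I know is Schwartzstein's. It reaches Propositions 1–4 through eleven lemmas, which draw on a theorem of Walker about marginal likelihoods and on two estimates of Diaconis and Freedman. Random attention takes five more lemmas and a stochastic approximation theorem. The limit theorems used here are the strong law of large numbers, the Borel–Cantelli lemma, and the law of the iterated logarithm.

The ingredients have precedents. Drawing the two samples in advance is the "stack of rewards" device from bandit theory (Lattimore and Szepesvári 2020). Lemma 1 is an elementary case of posterior concentration, as in Berk (1966), Diaconis and Freedman (1990), and Fudenberg, Lanzani, and Strack (2023). The interior case of Lemma 3 combines the dimension penalty of Schwarz (1978) with the use of the iterated logarithm in Hannan and Quinn (1979). Chib and Kuffner (2016) survey such results, and Jin (2026) proves a much more general parsimony theorem for smooth positive priors and outcome distributions with common support. All three lemmas are proved in full below. What I add is the reduction in Lemma 2, together with a treatment of success probabilities 0 and 1 that needs no bounds on the prior density.

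¹ *I work from the working-paper version, whose proposition numbers I keep. Comments on the original statements and proofs refer to that version. I have not examined the appendix of the journal version.*

## 2. Setup and Bayesian Benchmark

**2.1. Setup.** The sets $X$ and $Z$ are finite, and each has at least two elements. Triples $(x_t,z_t,y_t)$ are i.i.d. The pair $(x,z)$ has a strictly positive distribution $g$, and given this pair, $y\in\{0,1\}$ equals 1 with probability $\theta_0(x,z)\in[0,1]$. Call $x$ *important* if $\theta_0(x,z)\ne\theta_0(x',z)$ for some $x,x'\in X$ and $z\in Z$, and define the importance of $z$ symmetrically.

Let $\hat Z=Z\cup\{\varnothing\}$, where $\varnothing$ means "not recorded." Extend $\theta_0$ to $X\times\hat Z$ by adding the last column of the table:
$$\theta_0(x,\varnothing)=\sum_{z\in Z}\theta_0(x,z)g(z|x)=E_{\theta_0}[y|x].$$

**Assumption 1.** $z$ is important.

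**Assumption 2.** $\theta_0(x,\varnothing)$ is not constant in $x$.

The agent's parameter space is $\Theta=[0,1]^{X\times\hat Z}$. Let $\Theta_{\neg X}$ consist of the tables that do not vary with $x$, and $\Theta_{\neg Z}$ of those that do not vary with $\hat z$. He entertains four models, with weights determined by $\pi_X,\pi_Z\in(0,1]$:

| Model | Tables allowed | Prior weight $\pi_{i,j}$ |
|---|---|---|
| $M_{X,Z}$ | $\Theta$ | $\pi_X\pi_Z$ |
| $M_{\neg X,Z}$ | $\Theta_{\neg X}$ | $(1-\pi_X)\pi_Z$ |
| $M_{X,\neg Z}$ | $\Theta_{\neg Z}$ | $\pi_X(1-\pi_Z)$ |
| $M_{\neg X,\neg Z}$ | $\Theta_{\neg X}\cap\Theta_{\neg Z}$ | $(1-\pi_X)(1-\pi_Z)$ |

Under $M_{i,j}$ the free entries of the table are independent with common density $\psi$. Call this distribution $\mu^{i,j}$, and let $\mu=\sum\pi_{i,j}\mu^{i,j}$.

**Assumption 3.** $\psi$ is continuous and strictly positive on $(0,1)$.

The density may vanish or be unbounded at the endpoints.

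**2.2. The Bayesian benchmark.** The *true model* is $M_{X,Z}$ if $x$ is important and $M_{\neg X,Z}$ otherwise. The agent *learns the true model* if its posterior probability tends to 1. This is impossible if its prior weight is zero, so whenever I assert it, I assume that $\pi_X<1$ if $x$ is unimportant.

**Observation 1.** *Almost surely, a Bayesian who records everything learns the true model, and his forecast at each $(x,z)$ converges to $\theta_0(x,z)$.*

This is the case $b=0$ of Propositions 3 and 4 and needs no separate proof.

## 3. Selective Attention

**3.1. Updating and encoding.** In period $t$ the agent either *encodes* $z$, so that $\hat z_t=z_t$, or does not, so that $\hat z_t=\varnothing$. He is naive, in that he updates as though $\varnothing$ were an ordinary value. His posterior at the start of period $t$ is
$$\mu_t(d\theta)\ \propto\ \prod_{s<t}\theta(x_s,\hat z_s)^{y_s}\bigl(1-\theta(x_s,\hat z_s)\bigr)^{1-y_s}\,\mu(d\theta).\tag{1}$$
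Ties among free entries have prior probability zero. The probabilities he assigns to the importance of $x$ and of $z$ are therefore
$$\hat\pi_X^t=1-\mu_t(\Theta_{\neg X}),\qquad \hat\pi_Z^t=1-\mu_t(\Theta_{\neg Z}).$$

He encodes in period $t$ exactly when $\hat\pi_Z^t>b_t$, where the threshold $b_t$ measures how busy he is. His forecast at $(x,z)$ is the $\mu_t$-mean of $\theta(x,z)$ if he encodes, and of $\theta(x,\varnothing)$ if he does not. In this section and the next, $b_t\equiv b\in[0,1]$.

**3.2. Stable attention.** The agent *settles on encoding* if he encodes in all but finitely many periods. He *settles on not encoding* if he encodes in only finitely many.

**Proposition 1.** *Almost surely, the agent settles on encoding or settles on not encoding.*

If he encodes infinitely often, the recorded observations refute every table that ignores $z$, and the unrecorded ones cannot undo this. His belief then stays above the threshold.

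**Proposition 2.** *Let $b\in(0,1)$.*

1. *The probability that the agent encodes in every period tends to 1 as $\pi_Z\to1$, and also as $b\to0$.*
2. *If $\pi_Z\le b$, he never encodes. In particular, the probability that he settles on not encoding tends to 1 as $\pi_Z\to0$, and also as $b\to1$ with $\pi_Z<1$ fixed.*

The evidence against $z$ in the recorded sample is bounded along almost every path, so a strong enough prior survives it. Unrecorded observations by themselves leave the belief about $z$ unchanged. The condition $\pi_Z<1$ is needed because an agent with $\pi_Z=1$ always encodes.

**3.3. Long-run forecasts and beliefs.**

**Proposition 3.** *Almost surely, for every $(x,z)$:*

1. *If the agent settles on encoding, his forecast converges to $E_{\theta_0}[y|x,z]$.*
2. *If he settles on not encoding, it converges to $E_{\theta_0}[y|x]$.*

**Proposition 4.** *Almost surely:*

1. *If the agent settles on encoding, he learns the true model.*
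2. *If he settles on not encoding, then $\hat\pi_X^t\to1$, and $\hat\pi_Z^t\le b$ for all large $t$.*

Nearly all of this says that the agent learns those columns of the table that he keeps sampling. The exception is Proposition 4.1 when $x$ is unimportant. Two models then fit the recorded data, and the smaller wins because each additional parameter lowers the marginal likelihood.

## 4. Persistent Biases

Let $X=\{0,1\}$, and define, under the true distribution,
$$R_x=E[\theta_0(1,z)-\theta_0(0,z)\mid x=1],\qquad \phi=\operatorname{Cov}\bigl(\theta_0(0,z),\,g(x=1|z)\bigr).$$
The agent's *limiting reaction* at $z$ is his limiting forecast at $(1,z)$ minus that at $(0,z)$.

**Proposition 5.** *If the agent settles on not encoding, his limiting reaction at every $z$ is almost surely $R_x+\phi/\operatorname{Var}(x)$.*

**Proposition 6.** *If, in addition, $x$ is unimportant, then almost surely this reaction is $\phi/\operatorname{Var}(x)\ne0$, and $\hat\pi_X^t\to1$.*

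Thus a baker who stops noting the temperature becomes sure that flour matters, and credits brand A with an advantage of one half.

## 5. Continuous Attention

Now let the thresholds $b_t$ be i.i.d. uniform on $[0,1]$ and independent of the data. The agent then encodes with probability $\hat\pi_Z^t$.

**Proposition 7.** *Almost surely, $\hat\pi_Z^t\to1$ and the agent settles on encoding. He learns the true model, and his forecast at each $(x,z)$ converges to $E_{\theta_0}[y|x,z]$.*

The original proposition gives convergence of forecasts in probability. Almost sure convergence holds because the chance of a lapse in attention falls exponentially. The exponent is the conditional relative entropy
$$d=\sum_{x,z,y}g(x,z)\,p_{\theta_0}(y|x,z)\log\frac{p_{\theta_0}(y|x,z)}{p_{\theta_0}(y|x)},$$
where terms of probability zero are omitted.

**Proposition 8.** *If $\pi_Z<1$, then almost surely $t^{-1}\log(1-\hat\pi_Z^t)\to-d$.*

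The original hypothesis that $\pi_X=1$ or $x$ is important is not needed.

**Remark 1.** The original Proposition 8 is worded more strongly. Under its definition of a rate, it asserts that $e^{d(t-1)}(1-\hat\pi_Z^t)$ converges to a positive finite constant, although its proof addresses only the logarithmic limit. The stronger assertion is false. Appendix B.4 shows that this quantity can be almost surely unbounded in the source's own leading example.

## 6. Conclusion

The feedback between attention and belief acts only through two sample sizes. A posterior bound that is uniform in the size of the unrecorded sample removes the need to follow that feedback. What remains are two facts about i.i.d. data: wrong tables are refuted, and unneeded parameters are penalized.

## Appendix A. Two Samples and Three Lemmas

**A.1. The two samples.** Draw in advance two independent infinite lists of i.i.d. triples $(x,z,y)$ from the true distribution, independently of the thresholds. In each period, give the agent the first unused triple of the first list if he encodes, and of the second list otherwise.

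This generates the correct process. His decision does not depend on the current triple. So, given the thresholds, any prescribed sequence of $t$ triples determines the $t$ distinct list positions that must carry them, and its probability is the product of their true probabilities.

With the convention $0^0=1$, let
$$A_n(\theta)=\prod_{i\le n}\theta(x_i,z_i)^{y_i}(1-\theta(x_i,z_i))^{1-y_i}$$
be the likelihood of the first $n$ entries of the first list. Define $B_m(\theta)$ in the same way from the second list, with $\varnothing$ in place of $z_i$. Both functions take values in $[0,1]$ and are positive on the interior of $\Theta$. If $n=n(t)$ and $m=m(t)$ count the encoded and unencoded periods before $t$, then (1) reads
$$\mu_t(d\theta)\propto A_n(\theta)B_m(\theta)\,\mu(d\theta).$$

Put $\bar A_n=\int A_n\,d\mu^{X,Z}$ and $\bar B_m=\int B_m\,d\mu^{X,Z}$. For closed $K\subset\Theta$, put
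$$\alpha_n(K)=\frac{\max_K A_n}{\bar A_n},\qquad \beta_m(K)=\frac{\max_K B_m}{\bar B_m},$$
with both equal to zero if $K$ is empty.

Call a closed set $K$ *finely wrong* if none of its elements agrees with $\theta_0$ on $X\times Z$. Call it *coarsely wrong* if none agrees with $\theta_0$ on $X\times\{\varnothing\}$. Assumption 1 says that $\Theta_{\neg Z}$ is finely wrong. Assumption 2 says that $\Theta_{\neg X}$ is coarsely wrong.

**A.2. Wrong tables are refuted.** Define
$$F(\theta)=\prod_{(x,z)\in X\times Z}\Bigl[\theta(x,z)^{\theta_0(x,z)}(1-\theta(x,z))^{1-\theta_0(x,z)}\Bigr]^{g(x,z)}.$$

**Lemma 1.** *On an event of probability one:*

1. *$(\int A_n\,d\nu)^{1/n}\to\max_{\operatorname{supp}\nu}F$ for every nonzero finite measure $\nu$ on $\Theta$.*
2. *$\alpha_n(K)\to0$ for every finely wrong $K$, and $\beta_m(K)\to0$ for every coarsely wrong $K$, in both cases exponentially fast.*

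*Proof.* The function $A_n^{1/n}$ is $F$ with empirical frequencies replacing the true probabilities in the exponents. By the strong law these exponents converge almost surely, and those with limit zero are zero for all $n$. Since $u^a$ is uniformly continuous in $(u,a)$ on $[0,1]\times[\epsilon,1]$, it follows that $A_n^{1/n}\to F$ uniformly on $\Theta$.

For part 1, normalize $\nu$ to be a probability measure. The $L^n(\nu)$ norms of $A_n^{1/n}$ and $F$ differ by at most $\max|A_n^{1/n}-F|$. The $L^n(\nu)$ norm of the continuous function $F$ tends to its maximum on the support of $\nu$.

For part 2, note that $u^p(1-u)^{1-p}$ is uniquely maximized on $[0,1]$ at $u=p$. So $F$ is maximized exactly at the tables that agree with $\theta_0$ on $X\times Z$. Since $\mu^{X,Z}$ has full support, a finely wrong $K$ satisfies
$$\alpha_n(K)^{1/n}\to\frac{\max_K F}{\max_\Theta F}<1.$$
The same argument applies to the second list, in which $y$ given $x$ has success probability $\theta_0(x,\varnothing)$. ∎

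From here on I work on this event. In particular,
$$\Gamma=1+\sup_{m\ge0}\beta_m(\Theta_{\neg X})<\infty.$$

**Lemma 2.** *For every $t$ and every closed $K$,*
$$\mu_t(K)\le\frac{1}{\pi_X\pi_Z}\min\Bigl\{\Gamma\alpha_n(K),\ \frac{\beta_m(K)}{\bar A_n}\Bigr\},\qquad \hat\pi_Z^t\ge\frac{\pi_X\pi_Z\bar A_n}{\Gamma}.\tag{2}$$
*Consequently:*

1. *If $n(t)\to\infty$, then $\mu_t(K)\to0$ for every finely wrong $K$.*
2. *If $n(t)$ is bounded, then $\mu_t(K)\to0$ for every coarsely wrong $K$.*

*Proof.* The functions $A_n$ and $B_m$ depend on disjoint sets of entries, which are independent under $\mu^{X,Z}$. The model $M_{X,Z}$ therefore contributes exactly $\pi_X\pi_Z\bar A_n\bar B_m$ to the normalizing constant $D=\int A_nB_m\,d\mu$.

The entries $\theta(\cdot,\varnothing)$ have the same distribution under $\mu^{X,\neg Z}$ as under $\mu^{X,Z}$, and the other two models are supported in $\Theta_{\neg X}$. Hence
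$$\int B_m\,d\mu\le\bar B_m+\max_{\Theta_{\neg X}}B_m\le\Gamma\bar B_m.$$

So $\int_K A_nB_m\,d\mu$ is at most $\Gamma\bar B_m\max_KA_n$. It is also at most $\max_KB_m$. Dividing by $D\ge\pi_X\pi_Z\bar A_n\bar B_m$ gives the first inequality in (2). The second follows from $\hat\pi_Z^t\ge\pi_X\pi_Z\bar A_n\bar B_m/D$ and $D\le\Gamma\bar B_m$.

The two consequences follow from Lemma 1.2. For the second, note that $n(t)$ is eventually constant and $m(t)\to\infty$. ∎

**A.3. Unneeded parameters are penalized.** I use the law of the iterated logarithm (Hartman and Wintner 1941): if $W_n$ is the $n$th partial sum of i.i.d. variables with mean zero and variance $\sigma^2<\infty$, then almost surely $W_n/\sqrt{2n\log\log n}$ has upper limit $\sigma$ and lower limit $-\sigma$.

**Lemma 3.** *If $x$ is unimportant, then $\bar A_n\big/\int A_n\,d\mu^{\neg X,Z}\to0$ almost surely.*

*Proof.* Both integrals factor over $z\in Z$, so fix $z$ and let $p$ be the common value of $\theta_0(\cdot,z)$. Among the first $n$ entries of the first list, let $N_x$ have covariates $(x,z)$, and let $k_x$ of these be successes. Put $N=\sum_xN_x$ and $k=\sum_xk_x$. By the strong law, $N_x/n\to g(x,z)>0$. The factor belonging to $z$ is
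$$Q_n=\frac{\prod_x I(k_x,N_x)}{I(k,N)},\qquad\text{where}\quad I(k,N)=\int_0^1\frac{u^k(1-u)^{N-k}}{p^k(1-p)^{N-k}}\,\psi(u)\,du.$$
It suffices to show that $Q_n\to0$.

*Case $0<p<1$.* Let $\delta=\min\{p,1-p\}/2$. On $[p-\delta,p+\delta]$, the density $\psi$ lies between two positive constants. By Taylor's theorem, the logarithm of the ratio inside the integral, at $u=p+v\in(0,1)$, is
$$Sv-\tfrac12wNv^2,\qquad S=\frac{k-pN}{p(1-p)},\qquad w=\frac{k/N}{\xi^2}+\frac{1-k/N}{(1-\xi)^2},$$
for some $\xi$ between $p$ and $u$. Here $w\ge1$ always, and $w\le\delta^{-2}$ when $|v|\le\delta$.

This logarithm is at least $-1/2$ when $|v|\le\delta/\sqrt N$ and $Sv\ge0$. It is everywhere at most $S^2/N-Nv^2/4$, because $Sv\le S^2/N+Nv^2/4$. Integrating, and splitting the upper bound at $|v|=\delta$, gives constants $c,C>0$ depending only on $p$ and $\psi$ such that
$$cN^{-1/2}\le I(k,N)\le e^{S^2/N}\bigl(CN^{-1/2}+e^{-N\delta^2/4}\bigr).$$

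Now $k-pN$ is a sum of $n$ bounded i.i.d. variables with mean zero, so $S^2/N=O(\log\log n)$. Thus $I(k,N)=n^{-1/2+o(1)}$. The same reasoning applies to each $I(k_x,N_x)$, and so
$$Q_n=n^{-(|X|-1)/2+o(1)}\to0.$$

*Case $p=1$.* Almost surely every trial is a success, and $I(N,N)=\int_0^1u^N\psi$. Fix $\epsilon\in(0,1)$, let $J=[1-\epsilon,1]$, and write $\psi(J)=\int_J\psi$. The part of $I(N_x,N_x)$ outside $J$ is at most $(1-\epsilon)^{N_x}$, while the whole is at least a positive constant times $(1-\epsilon/2)^{N_x}$. With Hölder's inequality, this gives
$$I(N_x,N_x)\sim\int_Ju^{N_x}\psi\ \le\ I(N,N)^{N_x/N}\,\psi(J)^{1-N_x/N}.$$
Multiplying over $x$ yields $\limsup Q_n\le\psi(J)^{|X|-1}$. Now let $\epsilon\to0$.

The case $p=0$ follows by replacing $u$ with $1-u$. ∎

## Appendix B. Proofs

**B.1. Results from Section 3.**

*Proof of Proposition 1.* If $n(t)$ is bounded, the agent settles on not encoding. Otherwise $n(t)\to\infty$, which requires $b<1$. Lemma 2.1 with $K=\Theta_{\neg Z}$ then gives $\hat\pi_Z^t\to1$, so he settles on encoding. ∎

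*Proof of Proposition 2.* Part 1. Let $\alpha^*=\sup_{n\ge0}\alpha_n(\Theta_{\neg Z})$. It is finite by Lemma 1 and depends on neither $\pi_Z$ nor $b$. As long as $m=0$,
$$\frac{1-\hat\pi_Z^t}{\hat\pi_Z^t}\le\frac{(1-\pi_Z)\max_{\Theta_{\neg Z}}A_n}{\pi_X\pi_Z\bar A_n}\le\frac{(1-\pi_Z)\,\alpha^*}{\pi_X\pi_Z}.$$
On the event that the last expression is below $(1-b)/b$, induction on $t$ shows that the agent always encodes. The probability of this event tends to 1 as $\pi_Z\to1$ or $b\to0$.

Part 2. As long as $n=0$, the likelihood is $B_m$. For each $i\in\{X,\neg X\}$, it has the same integral under $\mu^{i,Z}$ and $\mu^{i,\neg Z}$. Thus $\hat\pi_Z^t=\pi_Z\le b$, and $n$ remains zero. ∎

*Proof of Proposition 3.* Let $\hat z=z$ in part 1 and $\hat z=\varnothing$ in part 2. For $\epsilon>0$, the set
$$K=\{\theta:|\theta(x,\hat z)-\theta_0(x,\hat z)|\ge\epsilon\}$$
is finely wrong in part 1 and coarsely wrong in part 2. Lemma 2 gives $\mu_t(K)\to0$. For large $t$, the forecast is within $\epsilon+\mu_t(K)$ of $\theta_0(x,\hat z)$. ∎

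*Proof of Proposition 4.* Part 1. Lemma 2.1 gives $\hat\pi_Z^t\to1$. If $x$ is important, then $\Theta_{\neg X}$ is also finely wrong. So $\hat\pi_X^t\to1$, and the agent learns $M_{X,Z}$.

Suppose $x$ is unimportant. The entries on which $A_n$ and $B_m$ depend are independent under $\mu^{\neg X,Z}$ as well. The posterior odds of $M_{X,Z}$ against $M_{\neg X,Z}$ are therefore
$$\frac{\pi_X}{1-\pi_X}\cdot\frac{\bar B_m}{\int B_m\,d\mu^{\neg X,Z}}\cdot\frac{\bar A_n}{\int A_n\,d\mu^{\neg X,Z}}.$$
Since $m$ is eventually constant, these odds tend to zero by Lemma 3. The agent learns $M_{\neg X,Z}$.

Part 2. Lemma 2.2 with $K=\Theta_{\neg X}$ gives $\hat\pi_X^t\to1$. The bound on $\hat\pi_Z^t$ is the encoding rule. ∎

**B.2. Results from Section 4.**

*Proof of Propositions 5 and 6.* Put $f(z)=\theta_0(0,z)$. By Proposition 3, the limiting reaction is
$$E[y|x=1]-E[y|x=0]=R_x+E[f(z)|x=1]-E[f(z)|x=0].$$
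Because $x$ is binary, the last difference is $\operatorname{Cov}(f(z),x)/\operatorname{Var}(x)$. Conditioning on $z$ shows that this covariance is $\phi$.

If $x$ is unimportant, then $R_x=0$. The reaction is nonzero by Assumption 2, and $\hat\pi_X^t\to1$ by Proposition 4.2. ∎

**B.3. Results from Section 5.**

*Proof of Proposition 7.* If $n(t)$ were bounded, (2) would keep $\hat\pi_Z^t$ bounded away from zero. Since $\liminf b_t=0$ almost surely, the agent would encode infinitely often, a contradiction. So $n(t)\to\infty$, and $\hat\pi_Z^t\to1$ by Lemma 2.1.

For each integer $j\ge1$, he therefore eventually encodes whenever $b_t<1-1/j$. By the strong law these periods have frequency $1-1/j$, so $n(t)/t\to1$. Now (2) and Lemma 1.2 show that $1-\hat\pi_Z^t$ falls exponentially in $t$. By Borel–Cantelli, $1-b_t>t^{-2}$ for all large $t$. Hence $\hat\pi_Z^t>b_t$ eventually, and he settles on encoding.

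The proofs of Propositions 3.1 and 4.1 use nothing else about the thresholds, so they give the remaining claims. ∎

*Proof of Proposition 8.* By Proposition 7, $m$ is eventually constant. For that value of $m$, the measure $B_m\,d\mu$ has support $\Theta$. Its restriction to $\Theta_{\neg Z}$ has support $\Theta_{\neg Z}$, because $\pi_X(1-\pi_Z)>0$. Applying Lemma 1.1 to both measures gives
$$(1-\hat\pi_Z^t)^{1/n}\to\frac{\max_{\Theta_{\neg Z}}F}{F(\theta_0)}.$$
On $\Theta_{\neg Z}$, writing $\theta(x)$ for the common entry in row $x$,
$$F(\theta)=\prod_x\bigl[\theta(x)^{\theta_0(x,\varnothing)}(1-\theta(x))^{1-\theta_0(x,\varnothing)}\bigr]^{g(x)}.$$
This is maximized at $\theta(x)=\theta_0(x,\varnothing)$. The logarithm of the limit is thus
$$E\log p_{\theta_0}(y|x)-E\log p_{\theta_0}(y|x,z)=-d.$$
Since $n/t\to1$, the result follows. ∎

**B.4. The example in Remark 1.** Let $X=Z=\{0,1\}$ and $y=z$, and take any positive $g$ under which $x$ and $z$ are dependent. This is Schwartzstein's friendliness example. Let $\psi$ be uniform, $\pi_X=1$, and $\pi_Z<1$. All hypotheses of the original Proposition 8 hold, and $d=-E\log g(z|x)$.

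Suppose that $T_x$ of the periods before $t$ have covariate $x$, and that $k_x$ of them are successes. A binomial probability is at most one, so the marginal likelihood of $M_{X,\neg Z}$ satisfies
$$\prod_x\frac{1}{(T_x+1)\binom{T_x}{k_x}}\ \ge\ t^{-2}\prod_{s<t}g(z_s|x_s).$$
The marginal likelihood of $M_{X,Z}$ is at most $\bar A_n=\prod_{x,z}(N_{xz}+1)^{-1}$, where $N_{xz}$ counts the encoded periods with covariates $(x,z)$. This is $O(t^{-4})$, because $n/t\to1$.

Since $\hat\pi_Z^t\to1$, there is almost surely a $c>0$ such that, for all large $t$,
$$e^{d(t-1)}(1-\hat\pi_Z^t)\ge c\,t^2e^{W_t},\qquad W_t=\sum_{s<t}\bigl(\log g(z_s|x_s)+d\bigr).$$
The steps of $W_t$ are i.i.d., bounded, and nonconstant, with mean zero. By the law of the iterated logarithm, $W_t\ge0$ infinitely often. The left side is therefore almost surely unbounded. ∎
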